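# Precision Matrix Estimation in High Dimensional Gaussian Graphical Models with Dense Weak Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spectral norm estimation of a $d\times d$ Gaussian precision matrix with bounded spectrum that has at most $s$ large entries per row and any number of small ones. Let $r$ bound the spectral norm of the small part, however borderline entries are classified, and let $\rho$ bound its row norms. Suppose the level $\nu$ that separates large from small is given and is at least a constant multiple of $\sqrt{\log d/n}+\rho^2$. We construct an estimator, computed by polynomially many convex programs, with error
$$O\Big(\sqrt{(s+\log d)/n}+r+\sqrt s\,r\rho\Big).$$
No further condition on the sample size is needed. This improves the bounds of Wang, Ren and Gu and removes their sparsity assumption on the small entries. We prove that the rate is minimax optimal when $d\gtrsim n^4$ and $\nu\sqrt s$ is below a constant. In particular, the third term cannot be removed: weak edges can cost far more than their own spectral norm.

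## 1 INTRODUCTION

Let $X\sim\mathcal N(0,\Sigma^*)$ be a $d$-dimensional random vector. The nonzero off-diagonal entries of the precision matrix $\Theta^*=\Sigma^{*-1}$ are the edges of its conditional independence graph. We consider the estimation of $\Theta^*$ in spectral norm from $n$ independent observations, where $d$ may be much larger than $n$.

Standard methods include neighborhood selection [11], the graphical Lasso [14] and CLIME [2]. With $s$ nonzero entries per row, the worst-case rate is $s\sqrt{\log d/n}$ [3, 15]. Wang, Ren and Gu [20] showed that large entries are cheaper than small ones. Using node-wise regression with a nonconvex penalty, they obtained the rate
$$\sqrt{\frac{s s_1}{n}}+\sqrt{\frac{s s_2\log d}{n}}+\sqrt{\frac{\log d}{n}},\tag{1.1}$$
where each row has at least $s_1$ entries above a multiple of $\sqrt{\log d/n}$, and $s_2=s-s_1$. Sun et al. [18] later refined the dependence on the graph when all nonzero entries are large.

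These bounds charge for weak edges by their number or, in [15], by their $\ell_1$ mass. Both quantities can be very large when the weak edges form a matrix of small spectral norm $r$. This happens, for example, when their signs cancel. For a *covariance* matrix with a given pattern of large entries, the remaining entries add only $r$ to the error [4, 8]. One might expect the same for precision matrices.

We show that this is false, and we determine the correct rate. Let $s$ now count only the large entries, and let $\rho$ be the largest row norm of the small part. The rate is
$$\sqrt{\frac{s+\log d}{n}}+r+\sqrt s\,r\rho .\tag{1.2}$$
The upper bound assumes a bounded spectrum and a separating level $\nu\gtrsim\sqrt{\log d/n}+\rho^2$. It allows $s$ to be as large as a multiple of $n/\log d$, whereas (1.1) is informative only for $s\lesssim\sqrt n$. The matching lower bound holds when $d\gtrsim n^4$ and $\nu\sqrt s$ is small. It shows that consistent estimation can be impossible when $r$ and $\rho$ are of order $s^{-1/4}$, although the first two terms of (1.2) tend to zero.

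The estimator rests on two ideas. It solves a quadratic estimating equation whose solution is affected by the weak edges only at second order. It also weights the observations by complex numbers, which removes the bias that the nonlinearity would otherwise cause.

Section 2 fixes notation and introduces the weights. Section 3 describes the estimator. Section 4 states the results and compares them with earlier work, and Section 5 concludes. The proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

### 2.1 Notation

For a real or complex matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ denote the spectral, Frobenius and entrywise maximum norms. We write $A_{*j}$ for the $j$th column, $A^\top$ for the transpose without conjugation, and $A\circ B$ for the entrywise product. Throughout, $d\ge3$, $\lambda=\sqrt{\log d/n}$ and $N=\lfloor n/3\rfloor$. The constants $C,c>0$ depend only on the eigenvalue bound $\kappa$ of Assumption 4.1 and may change from line to line.

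A *mask* is a symmetric matrix $M\in\{0,1\}^{d\times d}$, which we identify with its support. Its *degree* is its largest row sum. Let $P_j$ be the coordinate projection onto $\{i:M_{ij}=1\}$. Let $\mathbb S_M$ be the space of complex matrices $Z=Z^\top$ supported on $M$. Define
$$\|R\|_{\rm loc}=\max_j\|P_jRP_j\|_2,\qquad \|V\|_M=\max_j\|VP_j\|_2 .$$
If $Z$ is supported on $M$, the $j$th column of $M\circ(RZ)$ is $P_jRP_jZ_{*j}$. This and its transpose give
$$\max\{\|M\circ(RZ)\|_F,\ \|M\circ(ZR)\|_F\}\le\|R\|_{\rm loc}\|Z\|_F.\tag{2.1}$$

### 2.2 A Sample Covariance Matrix with Complex Weights

Define $w_1,\dots,w_N\in\mathbb C$ by
$$\prod_{a=1}^N(1+w_at)=\sum_{k=0}^N\frac{t^k}{k!}.$$
Given independent $X_1,\dots,X_N\sim\mathcal N(0,\Sigma^*)$, put
$$\widetilde\Sigma=\sum_{a=1}^Nw_aX_aX_a^\top.\tag{2.2}$$

**Lemma 2.1.** We have $\sum_aw_a=1$ and $|w_a|\le8/N$. Every homogeneous polynomial of degree $k\in\{1,\dots,N\}$ in the entries of $\widetilde\Sigma-\Sigma^*$ has mean zero.

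The zeros of the truncated exponential series are classical objects [19]. The use of complex noise to cancel bias goes back to Stefanski [17]. Koltchinskii [7] reduces the bias of smooth functionals of a covariance matrix by a different method.

## 3 NEIGHBORHOOD SELECTION WITH A QUADRATIC CORRECTION

### 3.1 Properties of Gaussian Graphical Models

We use two identities. For any index set $V$, block inversion gives
$$(\Sigma^*_{VV})^{-1}=\Theta^*_{VV}-\Theta^*_{VV^c}(\Theta^*_{V^cV^c})^{-1}\Theta^*_{V^cV}.\tag{3.1}$$
For any matrix $\Gamma$,
$$2\Gamma-\Gamma\Sigma^*\Gamma=\Theta^*-(\Gamma-\Theta^*)\Sigma^*(\Gamma-\Theta^*).\tag{3.2}$$
In both, the error is quadratic in what has been left out. We use (3.1) to select the graph, in the spirit of the pairwise regressions of Ren et al. [15].

The left side of (3.2) is the Newton–Schulz step for matrix inversion [16]. One such step is the de-sparsified estimator of Janková and van de Geer [6]. We iterate it on the selected graph.

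### 3.2 The Proposed Estimator

The inputs are $\kappa$ and a level $\nu>0$. Let $T=\lceil\log_2(4nd)\rceil$ and $\mu=C_\mu\lambda$, where $C_\mu\ge1$ is a large constant depending on $\kappa$. Steps 1–3 use three disjoint subsamples of size $N$. In each step, $\mathbf X$ denotes the corresponding data matrix.

**1. Screening.** For each $j$, start from $J^0=\emptyset$. For $t=1,\dots,T$, compute
$$\beta^t\in\arg\min_\beta\frac1{2N}\|\mathbf X_{*j}-\mathbf X_{*\setminus j}\beta\|_2^2+\mu\sum_{i\notin J^{t-1}}|\beta_i|,\qquad J^t=\Big\{i:|\beta^t_i|>\frac{\nu}{2\kappa}\Big\}.$$
Set $J_j=J^T\cup\{j\}$. This is Zhang's multi-stage relaxation of the capped-$\ell_1$ penalty [21].

**2. Selection.** For each pair $(i,j)$, let $V=J_i\cup J_j$ and set
$$\widetilde\Theta_{ij}=(N-|V|)\big[(\mathbf X_{*V}^\top\mathbf X_{*V})^{-1}\big]_{ij}.$$
Let $M=\{(i,j):|\widetilde\Theta_{ij}|\ge3\nu/4\}$.

**3. Estimation.** With $\widetilde\Sigma$ from (2.2), define
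$$\mathcal C=\{\Gamma\in\mathbb S_M:\|I-\widetilde\Sigma\Gamma\|_{\rm loc}\le\tfrac14,\ \|\Gamma\|_2\le2\kappa\},\qquad\Phi(\Gamma)=M\circ(2\Gamma-\Gamma\widetilde\Sigma\Gamma).$$
Start from any $\Gamma_0\in\mathcal C$. For $t=1,\dots,T$, let $\Gamma_t$ be the Frobenius projection of $\Phi(\Gamma_{t-1})$ onto the convex set $\mathcal C$.

**4. Projection.** Let $\mathcal D$ be the set of real $\Theta\in\mathbb S_M$ that have spectrum in $[1/(2\kappa),2\kappa]$ and satisfy $|\Theta_{ij}-\widetilde\Theta_{ij}|\le\nu/4$ on $M$. Output
$$\widehat\Theta\in\arg\min_{\Theta\in\mathcal D}\|\Theta-\Gamma_T\|_2 .$$

If a step is undefined, output $I$. Apart from finding the weights, which depend only on $N$, the procedure consists of polynomially many convex programs of polynomial size. We treat these computations as exact.

## 4 THEORETICAL RESULTS

### 4.1 Assumptions

**Assumption 4.1.** The eigenvalues of $\Theta^*$ lie in $[1/\kappa,\kappa]$, where $\kappa\ge2$ is a constant.

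We assume neither exact sparsity nor a bound on the matrix $\ell_1$ norm. The error is described by three quantities.

**Definition 4.2.** A mask $M$ is *admissible* at level $\nu$ if
$$\{(i,j):|\Theta^*_{ij}|\ge\nu\}\subseteq M\subseteq\{(i,j):|\Theta^*_{ij}|>\nu/2\}.$$
With all maxima taken over admissible masks, define
$$s_\nu=\max_M\ \mathrm{degree}(M),\qquad r_\nu=\max_M\|\Theta^*-M\circ\Theta^*\|_2,\qquad \rho_\nu=\max_{M}\max_j\|(\Theta^*-M\circ\Theta^*)_{*j}\|_2 .$$

If no entry has magnitude in $(\nu/2,\nu)$, there is only one admissible mask, and $r_\nu$ is the spectral norm of the small part. In general,
$$\rho_\nu\le r_\nu\le\max_j\sum_i|\Theta^*_{ij}|\,\mathbb 1(|\Theta^*_{ij}|<\nu).$$

### 4.2 Main Theory

We first analyze Step 3 on a fixed graph, which need not be the true one.

**Theorem 4.3 (Given Graph).** Let Assumption 4.1 hold, and let $M$ be a fixed mask of degree at most $s$. Suppose that $W=\Theta^*-M\circ\Theta^*$ satisfies $\|W\|_2\le r$ and $\max_j\|W_{*j}\|_2\le\rho$. Put $\epsilon=\sqrt{(s+\log d)/n}$. If $\epsilon+r+\sqrt s\,r\rho\le c$, then with probability at least $1-C/d$,
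$$\|\Gamma_T-M\circ\Theta^*\|_2\le C\epsilon+4\kappa\sqrt s\,r\rho .$$

Our main upper bound gives the same rate when the graph is unknown.

**Theorem 4.4 (Arbitrary Entry Magnitude).** There are constants $K,C,c_0$, depending only on $\kappa$, with the following property. If Assumption 4.1 holds and $\nu\ge K(\lambda+\rho_\nu^2)$, then with probability at least $1-C/d$,
$$\|\widehat\Theta-\Theta^*\|_2\le C\zeta,\qquad\text{where}\quad\zeta=\sqrt{\frac{s_\nu+\log d}{n}}+r_\nu+\sqrt{s_\nu}\,r_\nu\rho_\nu .$$
If $\zeta\le c_0$, then on the same event the support of $\widehat\Theta$ is admissible and its nonzero entries have the correct signs.

The estimator does not use $s_\nu$ or $r_\nu$. The condition on $\nu$ makes the large entries individually detectable. For $k$ small entries of size $\lambda$ per row, $\rho_\nu^2=k\log d/n$, which is the bias term in the entrywise minimax rate of [15].

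The next theorem shows that all three terms are necessary. Let $\mathcal U_\nu(s,r,\rho)$ be the set of matrices that satisfy Assumption 4.1 and have $s_\nu\le s$, $r_\nu\le r$ and $\rho_\nu\le\rho$.

**Theorem 4.5 (Minimax Lower Bound).** There are absolute constants $c,C>0$ with the following property. Let $s\ge1$ be an integer, and suppose that
$$0\le\rho\le r\le\min\{1,\rho\sqrt d\},\qquad\lambda+\rho^2\le\nu\le c/\sqrt s,\qquad d\ge Cn^4 .$$
Then
$$\inf_{\widehat\Theta}\sup_{\Theta^*\in\mathcal U_\nu(s,r,\rho)}\mathbb P\bigg(\|\widehat\Theta-\Theta^*\|_2\ge c\min\Big\{1,\sqrt{\frac{s+\log d}n}+r+\sqrt s\,r\rho\Big\}\bigg)\ge\frac14 .$$

Every matrix satisfying Assumption 4.1 has $\rho_\nu\le r_\nu\le\rho_\nu\sqrt d$ and $\nu\sqrt{s_\nu}\le2\kappa$. The main additional restriction is therefore $d\ge Cn^4$. The error of our estimator never exceeds $2\kappa$, so Theorems 4.4 and 4.5 determine the minimax rate whenever both apply.

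There is a transition at $\rho\asymp s^{-1/2}$. Below it, weak edges cost their spectral norm. Above it, that cost is multiplied by $\sqrt s\rho$.

### 4.3 Comparisons with Existing Estimators

We first specialize to the setting of Wang, Ren and Gu [20].

**Corollary 4.6.** Let Assumption 4.1 hold and take $\nu=2K\lambda$. Suppose each row of $\Theta^*$ has at most $s$ nonzero entries, of which at most $s_2$ have magnitude below $\nu$. Then with probability at least $1-C/d$,
$$\|\widehat\Theta-\Theta^*\|_2\le C\sqrt{\frac{s+\log d}n}+Cs_2\sqrt{\frac{\log d}n}\bigg(1+\sqrt{\frac{ss_2\log d}{n}}\bigg).$$
If $s_2=0$, then on the same event $\widehat\Theta$ and $\Theta^*$ have the same support and signs.

The level $\nu$ has the same order as in [20]. Whenever (1.1) is bounded, the last factor is bounded too. The term $s/\sqrt n$ of [20] then becomes $\sqrt{s/n}$, and $\sqrt{ss_2}$ becomes $s_2$. Theorem 4.4 gives more, because $r_\nu$ can be much smaller than $s_2\nu$. The theorem can be informative even when every entry of $\Theta^*$ is nonzero.

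Second, Loh and Wainwright [9] obtain support recovery without incoherence by using nonconvex penalties. Sun et al. [18] obtain the rate $\|M^*\|_2/\sqrt n+\lambda$, where $M^*$ is the true sparsity pattern. Their result requires all nonzero entries to be large and $n\gtrsim(e+s^2)\log d$, where $e$ is the number of edges. On regular graphs their first term is of order $s/\sqrt n$.

Third, Ren et al. [15] obtain the rate $k\lambda$, where $k=\max_j\sum_i\min\{1,|\Theta^*_{ij}|/\lambda\}$. For $\nu=2K\lambda$ we have $s_\nu\le k$, $r_\nu\le k\nu$ and $\rho_\nu^2\le k\nu^2$. Our rate is therefore never of larger order.

Finally, bounds with square-root dependence on the degree are known for bandable precision matrices [5] and, up to logarithms, for masked covariance matrices [4, 8]. These results assume that the ordering or the mask is known.

## 5 CONCLUSIONS

Under the conditions of Theorems 4.4 and 4.5, the minimax spectral norm rate is (1.2), truncated at a constant. Several questions remain. We have not optimized the condition $d\gtrsim n^4$, and we do not choose $\nu$ from the data. The lower bound uses many weak edges per row, so it does not decide whether the third term is needed when their number is also restricted. We have not studied numerical performance.

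## References

[1] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.

[2] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 2011.

[3] T. Cai, W. Liu and H. Zhou. Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Annals of Statistics*, 2016.

[4] R. Chen, A. Gittens and J. Tropp. The masked sample covariance estimator: An analysis via matrix concentration inequalities. arXiv:1109.1637.

[5] A. Hu and S. Negahban. Minimax estimation of bandable precision matrices. arXiv:1710.07006.

[6] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 2015.

[7] V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. *Journal of the European Mathematical Society*, 2021.

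[8] E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 2012.

[9] P.-L. Loh and M. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *Annals of Statistics*, 2017.

[10] A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 2015.

[11] N. Meinshausen and P. Bühlmann. High dimensional graphs and variable selection with the Lasso. *Annals of Statistics*, 2006.

[12] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

[13] G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 2010.

[14] P. Ravikumar, M. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 2011.

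[15] Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 2015.

[16] G. Schulz. Iterative Berechnung der reziproken Matrix. *Zeitschrift für Angewandte Mathematik und Mechanik*, 1933.

[17] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 1989.

[18] Q. Sun, K. M. Tan, H. Liu and T. Zhang. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158.

[19] G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsberichte der Berliner Mathematischen Gesellschaft*, 1924.

[20] L. Wang, X. Ren and Q. Gu. Precision matrix estimation in high dimensional Gaussian graphical models with faster rates. *AISTATS*, 2016.

[21] T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 2010.

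## A PROOF OF THEOREM 4.3

In the appendices we drop the stars from $\Sigma^*$ and $\Theta^*$, and we write $E=\widetilde\Sigma-\Sigma$. We first solve the population equation. We then build an approximate fixed point of $\Phi$ near that solution and show that the iteration finds it.

### A.1 Proof of Lemma 2.1

For $|t|\le N/8$,
$$\Big|e^t-\sum_{k\le N}\frac{t^k}{k!}\Big|\le\sum_{k>N}(e/8)^k\le(e/8)^N<e^{-N/8}\le|e^t| .$$
The truncated series thus has no zero in this disc, so $|w_a|\le8/N$. Taking logarithms near zero gives $\sum_a\log(1+w_at)=t+O(t^{N+1})$. Hence $\sum_aw_a=1$, and $\sum_aw_a^k=0$ for $2\le k\le N$.

Now $E=\sum_aw_a(X_aX_a^\top-\Sigma)$ is centered. A joint cumulant of order $k$ of its entries equals $\sum_aw_a^k$ times the corresponding cumulant of $X_1X_1^\top-\Sigma$. All joint cumulants of orders $1,\dots,N$ therefore vanish, and so do all joint moments of these orders. ∎

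### A.2 The Population Equation

**Lemma A.1.** If $16\kappa^2\sqrt s\,r\rho\le1$, there is a real $F_0\in\mathbb S_M$ with
$$F_0=M\circ(F_0\Sigma F_0)\qquad\text{and}\qquad\|F_0-M\circ\Theta\|_2\le4\kappa\sqrt s\,r\rho .$$

*Proof.* Let $x,y$ range over entrywise nonnegative unit vectors. Put $D_x=\mathrm{diag}(\sqrt{x_i})$, and let $\|\cdot\|_{S_4}$ be the Schatten 4-norm. Define two norms on real matrices by
$$\|R\|_\circ=\max_{x,y}\|D_xRD_y\|_F=\|R\circ R\|_2^{1/2},\qquad\|R\|_\diamond=\max_x\|RD_x\|_{S_4}.$$
Note that $\|RD_x\|_{S_4}^4=\sum_{j,l}x_jx_l\langle R_{*j},R_{*l}\rangle^2$. We need four facts.

(a) $\|R^\top\Sigma R\|_\circ\le\kappa\|R\|_\diamond^2$. This is Hölder's inequality for Schatten norms.

(b) If $Z$ is supported on $M$, then $\|Z\|_2\le\sqrt s\|Z\|_\circ$. Indeed, $\|M\|_2\le s$, and by Cauchy–Schwarz,
$$\sum_{i,j}x_i|Z_{ij}|y_j\le(x^\top My)^{1/2}\big(x^\top(Z\circ Z)y\big)^{1/2}.$$

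(c) If $Z$ is supported on $M$, then $\|Z\|_\diamond\le s^{1/4}\|Z\|_\circ$. Indeed, $\langle Z_{*j},Z_{*l}\rangle^2\le s\sum_iZ_{ij}^2Z_{il}^2$, so $\|ZD_x\|_{S_4}^4\le s\|(Z\circ Z)x\|_2^2$.

(d) $\|W\|_\diamond^2\le r\rho$. Indeed, $\|W\|_\diamond^4\le\|W^2\circ W^2\|_2$. The matrix $W^2\circ W^2$ is symmetric and nonnegative, and its $j$th row sum is $\|WW_{*j}\|_2^2\le r^2\rho^2$.

Consider the map $Z\mapsto-M\circ[(Z-W)\Sigma(Z-W)]$ on the set of real $Z\in\mathbb S_M$ with $\|Z\|_\circ\le4\kappa r\rho$. Masking does not increase $\|\cdot\|_\circ$. By (a), (c) and (d), the image has $\|\cdot\|_\circ$ norm at most
$$\kappa\big(4\kappa s^{1/4}r\rho+\sqrt{r\rho}\big)^2\le4\kappa r\rho .$$
Brouwer's theorem gives a fixed point $Z$. Set $F_0=M\circ\Theta+Z$, so that $F_0-\Theta=Z-W$. By (3.2), $M\circ(2F_0-F_0\Sigma F_0)=F_0$. The norm bound follows from (b). ∎

When the constant $c$ in Theorem 4.3 is small enough, it follows that
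$$\|I-\Sigma F_0\|_2\le\tfrac18,\qquad\|F_0\|_2\le\tfrac32\kappa.\tag{A.1}$$

### A.3 Expansion in the Noise

Define a deterministic linear map on $\mathbb S_M$ by
$$\mathcal LZ=M\circ[Z(I-\Sigma F_0)+(I-F_0\Sigma)Z].$$
By (A.1), $(\mathrm{Id}-\mathcal L)^{-1}$ exists and has norm at most 2 with respect to $\|\cdot\|_F$. For $k\ge1$, define
$$F_k=-(\mathrm{Id}-\mathcal L)^{-1}\Big[M\circ\Big(\sum_{\substack{a+b=k\\a,b\ge1}}F_a\Sigma F_b+\sum_{\substack{a+b=k-1\\a,b\ge0}}F_aEF_b\Big)\Big].\tag{A.2}$$
Then $F_k\in\mathbb S_M$ is a homogeneous polynomial of degree $k$ in $E$. Equation (A.2) says that the terms of degree $k$ cancel in
$$\Phi(\Gamma)-\Gamma=\Gamma-M\circ[\Gamma(\Sigma+E)\Gamma]$$
when $\Gamma=F_0+F_1+\cdots$.

Let $L=\lceil2\log d\rceil$ and $q=6L$. Since $\epsilon$ is small, $L\le N$. Put $U=\mathbf X/\sqrt N$ and $\Lambda=\mathrm{diag}(Nw_a)$, so that $\widetilde\Sigma=U^\top\Lambda U$ and $\|\Lambda\|_2\le8$. For a random variable $Y$ and $1\le h\le q$, write
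$$[Y]_h=(\mathbb E|Y|^{q/h})^{h/q}.$$
This is nonincreasing in $h$, and Hölder's inequality reads $[YY']_{h+h'}\le[Y]_h[Y']_{h'}$.

**Lemma A.2.** Let $G$ have independent standard normal entries on $M$ and zeros elsewhere. For a fixed real $N\times d$ matrix $V$ and a fixed complex $d\times d$ matrix $F$,
$$\big[\|G\|_2\big]_1\le C\sqrt N\epsilon,\qquad\big[\|VG\|_M\big]_1\le C\sqrt N\epsilon\|V\|_M,$$
$$\big[\|UF\|_M\big]_1\le C\|F\|_2,\qquad\big[\|EF\|_{\rm loc}\big]_1\le C\epsilon\|F\|_2 .$$

*Proof.* By [1, Theorem 3.1], $\mathbb E\|G\|_2\le C(\sqrt s+\sqrt{\log d})$. Gaussian concentration then gives the first bound.

For the other bounds, treat real and imaginary parts separately. Replace the unit sphere in the range of each $P_j$ by a $1/4$-net of at most $9^s$ points. Up to a constant factor, each norm becomes a maximum of at most $d\,81^s$ variables. The $L_q$ norm of this maximum is at most $C$ times the largest individual $L_p$ norm, where $p=s+q\le CN\epsilon^2$. For fixed unit vectors $x,y$, the individual norms are as follows.

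- The vector $VGy$ is Gaussian with covariance $\sum_ly_l^2VP_lV^\top$. This has trace at most $s\|V\|_M^2$ and norm at most $\|V\|_M^2$. So $\|VGy\|_2$ has $L_p$ norm at most $C\sqrt p\,\|V\|_M$.
- The vector $UFy$ has $N$ independent Gaussian coordinates of variance at most $\kappa\|F\|_2^2/N$. So $\|UFy\|_2$ has $L_p$ norm at most $C\|F\|_2$.
- By Bernstein's inequality and $|w_a|\le8/N$, the variable $x^\top EFy$ has $L_p$ norm at most $C\|F\|_2(\sqrt{p/N}+p/N)$. ∎

Define
$$\chi=1+\|U\|_M,\qquad u_k=\chi\,(\|F_k\|_2+\|UF_k\|_M),\qquad\eta=\|EF_0\|_{\rm loc}.$$
Lemma A.2 gives $[\chi]_1\le C$, $[u_0]_2\le C$ and $[\eta]_1\le C\epsilon$. From $\widetilde\Sigma=U^\top\Lambda U$ we also have
$$\|\Sigma F_k\|_{\rm loc}+\|EF_k\|_{\rm loc}\le Cu_k\qquad(k\ge0).\tag{A.3}$$

**Lemma A.3.** With probability at least $1-C/d$, we have $u_0\le C$, $\eta\le C\epsilon$, and $u_k\le C\epsilon2^{-k}$ for $1\le k\le L$.

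*Proof.* Regard $F_k$ as a function of $U$, and write $\partial_H$ for its derivative in a real direction $H$. Put
$$g_k=\sup_{\|H\|_F\le1}\|\partial_HF_k\|_F,$$
so that $g_0=0$.

*Step 1: the derivative controls the size.* We use the Maurey–Pisier inequality [12, Theorem 2.2]. For a vector-valued polynomial $f$, a convex function $\phi$, and an independent copy $U'$ of the centered Gaussian $U$, it states that
$$\mathbb E\,\phi\big(f(U)-\mathbb Ef(U)\big)\le\mathbb E\,\phi\big(\tfrac\pi2\,\partial_{U'}f(U)\big).$$
Let $1\le k\le L$. By Lemma 2.1, $\mathbb EF_k=0$. Also $\mathbb E[UF_k]=0$, because $F_k$ is even in $U$.

Given $U$, the real and imaginary parts of $\partial_{U'}F_k$ are centered Gaussian matrices supported on $M$. Each has covariance dominated by that of $g_k\sqrt{\kappa/N}\,G$. Domination of covariances implies domination of the expectations of convex functions, as one sees by adding an independent Gaussian and applying Jensen's inequality. Lemma A.2 therefore gives
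$$\big[\|F_k\|_2\big]_h\le C\epsilon[g_k]_h .$$
Since $\partial_{U'}(UF_k)=U\partial_{U'}F_k+U'F_k$, the same argument gives
$$\big[\|UF_k\|_M\big]_h\le C\epsilon[\chi g_k]_h+C\big[\|F_k\|_2\big]_h\le C\epsilon[\chi g_k]_h .$$
Put $\gamma_k=[g_k]_{6k-2}$ and $\alpha_k=[u_k]_{6k}$, with $\gamma_0=0$ and $\alpha_0=[u_0]_2$. Two applications of Hölder's inequality remove the two factors of $\chi$ and yield
$$\alpha_k\le C\epsilon\gamma_k\qquad(1\le k\le L).\tag{A.4}$$

*Step 2: lower orders control the derivative.* Differentiate (A.2) in a direction $H$ with $\|H\|_F\le1$. By (2.1) and (A.3), for $R\in\{\Sigma,E\}$,
$$\|M\circ(\partial_HF_a\,RF_b)\|_F\le g_a\|RF_b\|_{\rm loc}\le Cg_au_b .$$
When $R=E$ and $b=0$, we keep the sharper bound $g_a\eta$.

Next, $\partial_HE=U^\top\Lambda H+H^\top\Lambda U$. The $j$th column of $M\circ(F_aU^\top\Lambda HF_b)$ is $(UF_aP_j)^\top\Lambda(HF_b)_{*j}$. This matrix thus has Frobenius norm at most $8\|UF_a\|_M\|F_b\|_2\le8u_au_b$.

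The remaining terms are transposes of terms of these types. Hence
$$g_k\le C\Big(\sum_{\substack{a,b\ge1\\a+b\in\{k-1,k\}}}g_au_b+g_{k-1}\eta+\sum_{\substack{a,b\ge0\\a+b=k-1}}u_au_b\Big).$$
In each product the Hölder indices add up to at most $6k-2$. The same inequality therefore holds with $g,u,\eta$ replaced by $\gamma,\alpha,C\epsilon$.

*Step 3: summation.* Let $B_m=\sum_{k=1}^m6^k\gamma_k$, with $B_0=0$. Step 2 and (A.4) give
$$B_m\le C_1\big[\epsilon B_{m-1}^2+\epsilon B_{m-1}+(1+\epsilon B_{m-1})^2\big]\qquad(m\le L),$$
where $C_1$ depends only on $\kappa$. For small $\epsilon$, induction gives $B_m\le2C_1$. Thus $\alpha_k\le C\epsilon6^{-k}$.

By Markov's inequality, $\mathbb P(u_k>e^k\alpha_k)\le e^{-L}$. We have $e/6<1/2$ and $Le^{-L}\le C/d$, so a union bound proves the claim for $u_1,\dots,u_L$. Markov's inequality also gives the bounds on $u_0$ and $\eta$. ∎

### A.4 Convergence of the Iteration

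Work on the event of Lemma A.3, and set $\bar\Gamma=\sum_{k=0}^LF_k$. Then $\|\bar\Gamma-F_0\|_2\le C\epsilon$. By (A.1) and (A.3),
$$\|I-\widetilde\Sigma\bar\Gamma\|_{\rm loc}\le\tfrac18+\eta+C\sum_{k=1}^Lu_k\le\tfrac14 .$$
Since also $\|\bar\Gamma\|_2\le2\kappa$, we have $\bar\Gamma\in\mathcal C$.

All terms of degree at most $L$ cancel in $\Phi(\bar\Gamma)-\bar\Gamma$. The remaining terms have the form $-M\circ(F_aRF_b)$, with $R\in\{\Sigma,E\}$, $a,b\le L$ and $a+b\ge L$. By (2.1) and (A.3), each has Frobenius norm at most $C\sqrt d\,u_au_b\le C\sqrt d\,\epsilon2^{-a-b}$. Therefore
$$\|\Phi(\bar\Gamma)-\bar\Gamma\|_F\le C\sqrt d\,L2^{-L}\epsilon\le C\epsilon .$$

For $\Gamma,\Gamma'\in\mathcal C$ and $Z=\Gamma-\Gamma'$,
$$\Phi(\Gamma)-\Phi(\Gamma')=M\circ\big[Z(I-\widetilde\Sigma\Gamma)+(I-\widetilde\Sigma\Gamma')^\top Z\big].$$
By (2.1), this has Frobenius norm at most $\frac12\|Z\|_F$. Projection onto $\mathcal C$ is nonexpansive and fixes $\bar\Gamma$, so
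$$\|\Gamma_t-\bar\Gamma\|_F\le\tfrac12\|\Gamma_{t-1}-\bar\Gamma\|_F+C\epsilon .$$
The initial distance is at most $4\kappa\sqrt d$. Hence $\|\Gamma_T-\bar\Gamma\|_F\le C\epsilon$, and so $\|\Gamma_T-F_0\|_2\le C\epsilon$. Lemma A.1 completes the proof. ∎

## B PROOFS OF THEOREM 4.4 AND COROLLARY 4.6

The error never exceeds $2\kappa$, so we may assume $\zeta\le c_0$. Then $\lambda$ and $\rho:=\rho_\nu$ are at most $c_0$. The constants $C$, $C_\mu$ and $c_0$ below do not depend on $K$, which is chosen last.

The next lemma adapts the argument of [21] to a dense remainder.

**Lemma B.1.** With probability at least $1-C/d$, every $j$ satisfies $|J_j|\le N/4$ and $\sum_{i\notin J_j}\Theta_{ij}^2\le C\rho^2$.

*Proof.* By [13, Theorem 1], with probability at least $1-Ce^{-cN}\ge1-C/d$,
$$\|v\|_2\le C\|\mathbf Xv\|_2/\sqrt N+C\lambda\|v\|_1\qquad\text{for all }v\in\mathbb R^d.\tag{B.1}$$

Fix $j$. Put $Z=\mathbf X_{*\setminus j}$, $\beta^*=-\Theta_{\setminus j,j}/\Theta_{jj}$ and $S=\{i\ne j:|\Theta_{ij}|\ge\nu\}$. Restricted vectors are padded with zeros. We have
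$$|S|\le\kappa^2/\nu^2,\qquad\|\beta^*_{S^c}\|_2\le\kappa\rho,\qquad|\beta_i^*|\ge\nu/\kappa\ \text{ for }i\in S.$$

Let $\bar\beta$ and $\beta^o$ be the population and sample least squares coefficients of variable $j$ on the variables in $S$. The vector $\bar\beta$ is the projection of $\beta^*$, in the covariance inner product, onto the vectors supported on $S$. Hence $\|\bar\beta-\beta^*\|_2\le C\rho$. Define
$$\xi=Z^\top(\mathbf X_{*j}-Z\beta^o)/N,\qquad\bar\xi=\Sigma_{\setminus j,\setminus j}(\beta^*-\bar\beta).$$
Both vanish on $S$, and $\|\bar\xi\|_2\le C\rho$.

Condition on $Z_{*S}$. Then $(\beta^o-\bar\beta)_S$ is centered Gaussian with covariance at most $\kappa(Z_{*S}^\top Z_{*S})^{-1}$. On the event (B.1), this is at most $(C/N)I$, because $\lambda\sqrt{|S|}\le\kappa/K$. Also, $N\xi_i$ is distributed as a sum of $N-|S|$ independent products of two jointly Gaussian variables, with variances at most $\kappa$ and covariance $\bar\xi_i$. Gaussian and Bernstein tail bounds show that, for $C_\mu$ large, with probability at least $1-C/d$ and for all $j$,
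$$\|\beta^o-\bar\beta\|_\infty\le\mu,\qquad\|\xi-(1-|S|/N)\bar\xi\|_\infty\le\mu/2 .$$

Let $m_t=|S\triangle J^t|$. At stage $t$, put $\delta=\beta^t-\beta^o$ and $O=(S\cup J^{t-1})^c$. Comparing the objective at $\beta^t$ and at $\beta^o$ gives
$$\frac{\|Z\delta\|_2^2}{2N}+\frac\mu2\|\delta_O\|_1\le(\mu\sqrt{m_{t-1}}+C\rho)\|\delta\|_2.\tag{B.2}$$
In particular,
$$\lambda\|\delta\|_1\le C\big(\lambda\sqrt{|S|+m_{t-1}}+\rho\big)\|\delta\|_2 .$$
Suppose that the factor in parentheses is small. Then (B.1) gives $\|\delta\|_2\le C\|Z\delta\|_2/\sqrt N$, and (B.2) gives $\|\delta\|_2\le C(\lambda\sqrt{m_{t-1}}+\rho)$. We can therefore write
$$\beta^t=\beta^*_S+(\beta^o-\bar\beta)+h,\qquad\|h\|_2\le C(\lambda\sqrt{m_{t-1}}+\rho).$$

Take $K$ so large that $\mu\le\nu/(4\kappa)$. If $i\in S\setminus J^t$, then $|h_i|\ge|\beta_i^*|/4\ge\nu/(4\kappa)$. If $i\in J^t\setminus S$, then $|h_i|>\nu/(2\kappa)$. For $K$ large, it follows that
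$$m_t\le\frac{16\kappa^2\|h\|_2^2}{\nu^2}\le\frac{m_{t-1}}2+\frac{C\rho^2}{\nu^2},\qquad\|\beta^*_{S\setminus J^t}\|_2\le4\|h\|_2 .$$
By induction, $m_t\le2^{-t}|S|+2C\rho^2/\nu^2$. This keeps $\lambda^2(|S|+m_t)\le C/K^2$, which justifies the smallness assumption at every stage.

For $t\ge T-1$ we have $2^{-t}|S|\le1/2$. Since $m_t$ is an integer, $m_t\le4C\rho^2/\nu^2$. At the last stage we thus have $\|h\|_2\le C\rho$, which proves the second claim. Finally, $|J_j|\le1+C/\nu^2\le1+Cn/K^2\le N/4$. ∎

**Proof of Theorem 4.4.** Condition on a first subsample for which the conclusion of Lemma B.1 holds. Fix $i,j$, and let $V=J_i\cup J_j$ and $A=\{i,j\}$. The inverse of $[(\mathbf X_{*V}^\top\mathbf X_{*V})^{-1}]_{AA}$ is Wishart with $N-|V|+|A|\ge N/2$ degrees of freedom. Its scale matrix is the inverse of $[(\Sigma_{VV})^{-1}]_{AA}$, whose spectrum lies in $[1/\kappa,\kappa]$. By Bernstein's inequality, with probability at least $1-C/d$, all pairs satisfy
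$$\big|\widetilde\Theta_{ij}-[(\Sigma_{VV})^{-1}]_{ij}\big|\le C\lambda .$$
By (3.1) and Lemma B.1, $|[(\Sigma_{VV})^{-1}]_{ij}-\Theta_{ij}|\le C\rho^2$. Hence $\|\widetilde\Theta-\Theta\|_\infty<\nu/4$ for $K$ large, and $M$ is admissible.

Now condition on the first two subsamples and apply Theorem 4.3 with $(s_\nu,r_\nu,\rho_\nu)$. Since $r_\nu\le c_0\le1/(2\kappa)$, the matrix $M\circ\Theta$ belongs to $\mathcal D$. Therefore
$$\|\widehat\Theta-\Theta\|_2\le2\|\Gamma_T-M\circ\Theta\|_2+r_\nu\le C\zeta .$$
On $M$, both $\widehat\Theta_{ij}$ and $\Theta_{ij}$ are within $\nu/4$ of $\widetilde\Theta_{ij}$, and $|\widetilde\Theta_{ij}|\ge3\nu/4$. This proves the claims on the support and the signs. ∎

**Proof of Corollary 4.6.** We have $s_\nu\le s$, $r_\nu\le s_2\nu$ and $\rho_\nu^2\le s_2\nu^2$. If $s_2\nu\le1/(2K)$, then $\nu\ge K(\lambda+\rho_\nu^2)$ and Theorem 4.4 applies. Otherwise the stated bound exceeds $2\kappa$ for $C$ large.

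If $s_2=0$, then $\zeta^2\le2s_\nu\lambda^2\le2\kappa^2/K^2$. This is at most $c_0^2$ for $K$ large, and the only admissible mask is the true support. ∎

## C PROOF OF THEOREM 4.5

We use two results of Marcus, Spielman and Srivastava [10], valid for every $g\ge3$. Every $g$-regular bipartite graph has a symmetric signing of its adjacency matrix with spectral norm at most $2\sqrt g$. By repeated 2-lifts of $K_{g,g}$, for every $m=g2^t$ there is also a $g$-regular bipartite graph on $m+m$ vertices whose adjacency matrix $B$ satisfies
$$\|B/g-B_c/m\|_2\le2/\sqrt g,\tag{C.1}$$
where $B_c$ is the adjacency matrix of $K_{m,m}$.

Let $c_1$ be a small absolute constant. The next lemma is a standard second moment calculation.

**Lemma C.1.** Let $\Omega$ be symmetric with $\|\Omega-I\|_2\le1/2$. Let $f_1,\dots,f_{2m}$ be orthonormal, where $m\ge n$. For independent uniform signs $\sigma_i$, put
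$$u=m^{-1/2}\sum_{i\le m}\sigma_if_i,\qquad v=m^{-1/2}\sum_{i>m}\sigma_if_i .$$
If $0\le\delta\le c_1$, the law of $n$ observations with precision $\Omega+\delta(uv^\top+vu^\top)$, averaged over the signs, is within total variation distance $1/4$ of the law with precision $\Omega$.

*Proof.* Let $V=[u,v]$. By Woodbury's formula, the perturbed covariance is $\Omega^{-1}+\Omega^{-1}VHV^\top\Omega^{-1}$ for a $2\times2$ matrix $H$ with $\|H\|_2\le2\delta$. Let $(V',H')$ be an independent copy, and put $Z=V^\top\Omega^{-1}V'$. Gaussian integration gives
$$1+\chi^2=\mathbb E\det(I_2-HZH'Z^\top)^{-n/2}\le\mathbb E\exp(8n\delta^2\|Z\|_F^2).$$
Given $V'$, each of the four entries of $Z$ is sub-Gaussian with variance proxy $4/m$. By Hölder's inequality, the right side is at most $(1-256\delta^2)^{-1/2}$. This proves the claim for $c_1$ small. ∎

It suffices to prove a lower bound for each term separately. The hypotheses imply $s\le n$ and $\nu\ge n^{-1/2}$. Each matrix below is completed to dimension $d$ by an identity block. For $c$ and $c_1$ small, each is within $1/2$ of $I$ in spectral norm and so satisfies Assumption 4.1.

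### C.1 The First Two Terms

For such matrices, the Kullback–Leibler divergence between two samples is at most $Cn\|\Theta-\Theta'\|_F^2$. Fano's inequality applied to the $d$ matrices $I+c_1\lambda e_je_j^\top$ gives a lower bound of order $\lambda$. This also covers $\sqrt{s/n}$ when $s$ is bounded.

For larger $s$, let $g=\lfloor s/2\rfloor$, and let $B^\pm$ be a signing of $K_{g,g}$ of norm at most $2\sqrt g$. Consider
$$I+2\nu B^\pm+c_1\sqrt{g/n}\,(uv^\top+vu^\top),$$
where $u$ and $v$ have entries $\pm g^{-1/2}$ on the first and second side, respectively. Fix $v$. By the Varshamov–Gilbert bound, we can let $u$ range over $e^{g/8}$ vectors at mutual distance at least 1. All nonzero entries have magnitude at least $\nu$, so these matrices lie in the class. Fano's inequality gives a lower bound of order $\sqrt{s/n}$.

For the term $r$, apply Lemma C.1 with $\Omega=I$, $m=\lfloor d/2\rfloor$, $f_i=e_i$ and $\delta=c_1r$. The perturbation has spectral norm $\delta$. Its entries are at most $\delta/m\le\nu/2$ in magnitude, and its row norms are at most $\delta/\sqrt m\le\rho$. Le Cam's method gives the lower bound $\delta/2$.

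### C.2 The Third Term

If $s\rho^2<16$, the third term is at most $4r$. We therefore assume $s\rho^2\ge16$. The idea is to change the strong edges along an expander, and to use weak edges to cancel all of the change except a part of rank two.

**Parameters.** Put
$$b=\lceil r^2/\rho^2\rceil,\qquad g=\lfloor(s-1)/b\rfloor,\qquad\delta=c_1\min\{1,\sqrt g\,r^2\}.$$
Then $b\le2r^2/\rho^2$, $s/b\ge8$ and $g\ge s/(2b)\ge4$. Consequently,
$$\delta\ge\tfrac12c_1\min\{1,\sqrt s\,r\rho\}.$$
Take $B$ as in (C.1), with $n\le m\le2n$. Put $p=2mb$ and $\ell=\lceil150pn^2\rho^4\rceil+n$. Since $p\rho^2\le8n$ and $p\le4n^2$, we have $p(1+\ell)\le Cn^4\le d$.

**Construction.** Let $\Pi=\mathbf 1_b\mathbf 1_b^\top/b$. Let $B^\pm$ be a signing of the $gb$-regular bipartite graph $B\otimes\mathbf 1_b\mathbf 1_b^\top$, with norm at most $2\sqrt s$. Let $D$ be a $2m\times2m$ diagonal matrix of independent uniform signs. For $\tau\in\{0,1\}$, define the $p\times p$ matrices
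$$A_\tau=I+2\nu B^\pm+\frac{\tau\delta}g\,(DBD)\otimes\Pi,\qquad R_\tau=\delta\Big[\frac2{\sqrt g}I+\tau D\Big(\frac Bg-\frac{B_c}m\Big)D\Big]\otimes\Pi .$$
By (C.1), $R_\tau$ is positive semidefinite, and
$$\|R_\tau\|_2\le\frac{4\delta}{\sqrt g}\le4c_1r^2,\qquad(R_\tau)_{ii}=\frac{2\delta}{b\sqrt g}\le2c_1\rho^2.\tag{C.2}$$
Let $Q$ be a $p\times p\ell$ matrix whose $i$th row has independent uniform entries $\pm\ell^{-1/2}$ on the $i$th block of $\ell$ columns and zeros elsewhere. Then $QQ^\top=I$. Set
$$\Theta_\tau=\begin{pmatrix}A_\tau&R_\tau^{1/2}Q\\Q^\top R_\tau^{1/2}&I\end{pmatrix}.$$

**Membership in the class.** Each row of $A_\tau$ has $gb+1\le s$ nonzero entries. They all have magnitude at least $\nu$, because $\delta/(gb)\le\rho^2\le\nu$. By (C.2), the block $R_\tau^{1/2}Q$ has spectral norm at most $r$, and its row and column norms are at most $\rho$. Its entries are at most $\sqrt{2c_1/\ell}\le\nu/2$ in magnitude. Hence $\Theta_\tau\in\mathcal U_\nu(s,r,\rho)$.

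**Separation.** The matrix $A_0$ is not random, and $\|A_1-A_0\|_2=\delta$. Any realization of $\Theta_0$ and any realization of $\Theta_1$ are therefore at distance at least $\delta$.

**The first $p$ variables.** By (3.1), their marginal precision is
$$A_\tau-R_\tau=(A_0-R_0)+\frac{\tau\delta}m\,(DB_cD)\otimes\Pi .$$
This has the form in Lemma C.1, with $\Omega=A_0-R_0$ and $f_i=e_i\otimes\mathbf 1_b/\sqrt b$. The two averaged laws of these variables are thus within total variation distance $1/4$.

**The next $p\ell$ variables.** Condition on $D$ and on the $n\times p$ data matrix $\mathbf X$ of the first $p$ variables. Put $Y=\mathbf XR_\tau^{1/2}$. The data for the next $p\ell$ variables equal $-YQ$ plus a standard Gaussian matrix. After averaging over $Q$, their $\chi^2$ divergence from pure noise satisfies
$$1+\chi^2=\mathbb E_{Q,Q'}\exp\langle YQ,YQ'\rangle=\prod_{i=1}^p\cosh^\ell\big(\|Y_{*i}\|_2^2/\ell\big)\le\exp\Big(\frac1{2\ell}\sum_{i=1}^p\|Y_{*i}\|_2^4\Big).$$
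The entries of $Y_{*i}$ are Gaussian with variance at most $2(R_\tau)_{ii}\le\rho^2$, so $\mathbb E\|Y_{*i}\|_2^4\le3n^2\rho^4$. The Kullback–Leibler divergence is at most $\log(1+\chi^2)$. Its expectation is therefore at most $3pn^2\rho^4/(2\ell)\le1/100$. By Pinsker's inequality, replacing these variables by independent noise changes each mixture by at most $1/10$ in total variation.

The two mixtures are thus within total variation distance $1/4+2/10<1/2$. By Le Cam's method, every estimator has error at least $\delta/2$ with probability at least $1/4$ for some matrix in the class. Together with Section C.1, this proves the theorem. ∎
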